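# Which Decisions Admit Testable and Actionable Calibration?

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration measure is *actionable* if it bounds the regret of those who act on the predictions, and *testable* if it can be estimated from a small sample. For binary outcomes, Bairaktari, Hu, Nguyen and Ullman achieved both properties for full swap regret by letting decision makers depart from exact best response. We determine when this is possible for every outcome space and every class of bounded finite-action tasks whose actions may carry arbitrary prices. A testable and actionable measure exists if and only if the value functions of the tasks, taken relative to a default action, have finite fat-shattering dimension at every scale. This dimension determines the optimal rate up to a square root and logarithmic factors, with no further dependence on the number of outcomes or actions.

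The upper bound uses one form of quantal response for every class. The lower bound holds for all response functions, even for external regret. Hence full swap regret can be certified whenever external regret can. For real-valued outcomes and all monotone decision problems, the optimal rate is $\tilde\Theta(T^{-1/3})$ for both kinds of regret.

## 1 Introduction

A baker must decide at dawn how many loaves to make, and a forecast gives her a probability distribution for the day's demand. The same forecast goes to a miller and a rival bakery, whose options and costs are different. Each would like evidence from last year's records that the forecast is safe to act on. Can one audit satisfy them all?

The usual standard of safety is calibration. Let $Y$ be the outcome space and $\Delta(Y)$ the set of distributions on it. A distribution $\mathcal D$ of prediction-outcome pairs $(p,y)\in\Delta(Y)\times Y$ is *calibrated* if the conditional law of $y$ given $p$ is $p$. Best responding to calibrated predictions incurs no swap regret [FV97].

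Rossellini et al. [RSB+25] asked for a measure of calibration error that is both actionable and testable. For binary outcomes, they obtained one by restricting the swaps. Bairaktari, Hu, Nguyen and Ullman [BHNU26] kept all swaps and instead let the decision maker round the prediction. They achieved error $O(T^{-1/2}\log T)$ from $T$ samples, which is nearly optimal. They also asked what can be done with responses that do not discretize, such as quantal responses.

Their construction uses the fact that binary predictions lie on a line. Forecasts of demand, temperature or text do not, and on such spaces we must choose which decisions an audit is to cover. We characterize the feasible choices.

### 1.1 Actionability for a class of decision tasks

A *decision task* is a pair $(A,U)$, where $A$ is finite and $U:A\times Y\to[0,1]$. We write $U(a,p)=\mathbb E_{y\sim p}U(a,y)$. Let $\mathcal Z$ be any nonempty class of tasks, with no common bound on $|A|$.

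An *agent* of $\mathcal Z$ has a task $(A,U)\in\mathcal Z$, a nonempty menu $B\subseteq A$ of available actions, and prices $c:B\to\mathbb R$. Her utility is
$$u(a,y)=U(a,y)-c(a).$$
We take prices to differ by at most $1$, since a dearer action would be strictly dominated. Thus $\mathcal Z$ specifies how outcomes can matter, but not what actions cost. The usual classes, including all bounded tasks and all those in Table 1, already allow prices up to a rescaling of utilities.

The swap regret of a randomized response function $r:\Delta(Y)\to\Delta(B)$ is
$$\mathsf{SR}_u(r,\mathcal D)=\max_{\sigma:B\to B}\ \mathbb E_{(p,y)\sim\mathcal D,\ a\sim r(p)}\big[u(\sigma(a),y)-u(a,y)\big].$$
*External regret* allows only constant $\sigma$. It measures how much better the agent could have done by ignoring the predictions.

Following [BHNU26, Question 1], a measure $\mathsf{CAL}_T\ge0$ is *actionable for swap regret* if every agent has, for every $\alpha>0$, a response function $r_{u,\alpha}$ such that
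$$\mathsf{CAL}_T(\mathcal D)\le\alpha\quad\Longrightarrow\quad\mathsf{SR}_u(r_{u,\alpha},\mathcal D)\le\alpha\qquad\text{for every }\mathcal D.$$
Let $S_T$ be the empirical distribution of $T$ independent draws from $\mathcal D$. The optimal testability rate is
$$\varepsilon_{\rm swap}(T)=\inf_{\text{actionable }\mathsf{CAL}_T}\ \sup_{\text{calibrated }\mathcal D}\mathbb E\,\mathsf{CAL}_T(S_T).$$
Define $\varepsilon_{\rm ext}(T)$ in the same way for external regret.

**Question 1.** *For which classes does $\varepsilon_{\rm swap}(T)$ tend to zero, and how fast? Can restricting the swaps ever make an untestable class testable?*

### 1.2 Our approach: the gain dimension

We measure a class by how much its agents expect to gain from a prediction.

**Definition 1.1 (Gain dimension).** A *gain function* of $\mathcal Z$ is a function
$$G(p)=\max_{a\in B}\big(U(a,p)-c(a)\big)-U(o,p),$$
where $(A,U)\in\mathcal Z$, $\emptyset\ne B\subseteq A$, $c:B\to\mathbb R$ is arbitrary, and $o\in A$ is a default action. The *gain dimension* $d(\gamma)$ is the fat-shattering dimension at scale $\gamma$ of the gain functions on $\Delta(Y)$.

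Adding a constant to a gain function gives another one, so $d(\gamma)\ge1$. We convert the dimension into a rate by setting
$$\Lambda_T=\sup_{0<\gamma\le1}\ \gamma\sqrt{\frac{\min\{d(\gamma)-1,\ T\}}{T}}.$$

### 1.3 Our results: a characterization of testable and actionable calibration

**Theorem 1.1 (Characterization).** *For every outcome space and every class $\mathcal Z$,*
$$d(\gamma)<\infty\text{ for all }\gamma>0\quad\Longleftrightarrow\quad\varepsilon_{\rm swap}(T)\to0\quad\Longleftrightarrow\quad\varepsilon_{\rm ext}(T)\to0.$$
*Moreover, there are absolute constants $c,C>0$ such that for all $T\ge2$,*
$$\frac{c\,\Lambda_T}{\log^{3/2}T}-\frac CT\ \le\ \varepsilon_{\rm ext}(T)\ \le\ \varepsilon_{\rm swap}(T)\ \le\ C\big(\sqrt{\Lambda_T}+T^{-1/2}\big)\log^5T.$$

In particular,
$$\varepsilon_{\rm swap}(T)=\tilde O\Big(\sqrt{\varepsilon_{\rm ext}(T)+1/T}\Big).$$
So no family of swaps containing the constant ones makes an untestable class testable. The upper bound always uses the same rule: the agent prunes her menu, adds exponential noise to each action's expected utility, and takes the best action. In answer to the question of [BHNU26], quantal responses succeed whenever any response functions do.

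When the dimension grows slowly, we obtain a sharper bound.

**Theorem 1.2.** *Suppose $d(\gamma)\le d_0\gamma^{-q}$ for all $\gamma\in[1/T,1]$, where $0\le q\le2$. Then $\varepsilon_{\rm swap}(T)=O\big((d_0/T)^{1/(2+q)}\log^5T\big)$.*

For $Y\subseteq\mathbb R$, call a task *monotone* if its actions can be ordered so that $U(a',y)-U(a,y)$ is nondecreasing in $y$ whenever $a'>a$. This includes the baker's problem and every bounded loss $\ell(a-y)$ with $\ell$ convex. For binary outcomes, every task is monotone.

**Theorem 1.3 (Optimal rates).** *Both $\varepsilon_{\rm ext}(T)$ and $\varepsilon_{\rm swap}(T)$ are*

1. *$\tilde\Theta(T^{-1/3})$ for all monotone tasks on $Y=\mathbb R$;*
2. *$\tilde\Theta((N/T)^{1/4})$, for $2\le N\le T$, for all $N$-action tasks $U(a,y)=(1+\langle v_a,y\rangle)/2$ with $v_a$ and $y$ in the unit ball of $\ell_2$.*

| Tasks | Optimal rate |
|---|---|
| All tasks, binary outcomes [BHNU26] | $\tilde\Theta(T^{-1/2})$ |
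| Monotone tasks, real outcomes | $\tilde\Theta(T^{-1/3})$ |
| Linear tasks in $\ell_2$ with $N$ actions | $\tilde\Theta((N/T)^{1/4})$ |
| Lipschitz tasks on $[0,1]$ (Remark 2) | $\Omega(1/\log T)$ |

*Table 1: Each rate holds for both external regret and full swap regret.*

The measure of [BHNU26] is also testable on miscalibrated distributions. This property is available for every testable class.

**Theorem 1.4 (Testability on all distributions).** *If $d(\gamma)<\infty$ for all $\gamma>0$, there is one measure $\mathsf{CAL}$, independent of $T$, that is actionable for swap regret, vanishes on calibrated distributions, and satisfies*
$$\sup_{\mathcal D}\ \mathbb E\,|\mathsf{CAL}(S_T)-\mathsf{CAL}(\mathcal D)|\to0.$$
*This error obeys each upper bound above with one extra factor of $O(\log T)$.*

Neither side of Theorem 1.1 can be improved polynomially in terms of $\Lambda_T$ alone. Linear tasks attain the upper bound. Binary tasks attain the lower bound by [BHNU26], whose binary rate our general upper bound does not recover. Our results are statistical, and we do not claim that the measures can be computed efficiently.

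### 1.4 Technical overview

**Upper bound.** A cover of the gain functions records what an agent expects to earn. It does not directly record which action she takes or what a swap would earn. Covering the actions separately would cost a factor equal to their number.

We avoid this cost in two steps. First, the quantal response is an average of rules that each use one action per prediction, and the binary name of that action can be read from logarithmically many gain functions. Second, the best swap on a set of sample points earns the value of their empirical outcome distribution, which is again given by a gain function. The second step gives only a one-sided bound, so we use chaining with nonnegative increments.

**Testability on all distributions.** We evaluate regret after a random resampling whose strength is a continuous parameter. Passing from $\mathcal D$ to $S_T$ acts like increasing that parameter by at most $1/T$. Averaging over the parameter makes this shift small.

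**Lower bound.** We use shattering to choose an agent after seeing the sample. Her prices make acting slightly better than her default at exactly those predictions where the sample was unlucky. Any approximate best response then loses to the default.

### 1.5 Related work

Kleinberg et al. [KLST23] and Hu and Wu [HW24] introduced calibration measures based on external and swap regret. For binary outcomes, Gopalan et al. [GSTT25] characterize testability in terms of the family of post-processings. We keep all swaps and vary the tasks.

For large outcome spaces, full calibration needs exponentially many samples to audit [GHR24], which motivates weaker notions such as decision calibration [ZKS+21]. Roth and Shi [RS24] use quantal responses in online forecasting. Tang et al. [TWWZ25] use them to audit decision calibration for kernel losses. Their sample bound is polynomial in the number of actions, and their shattering lower bound concerns exact best response. In online learning, the general reductions from swap to external regret cost an exponential in the inverse accuracy [DDFG24, PR24].

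The closest technique appears in Rivkin, Okoroafor and Kim [ROK26]. They obtain covers of smoothed best responses from covers of Bayes risks and then apply chaining, with bounds that depend on the number of outcomes. Lemma 4.4 is a dimension-free counterpart of that step. Exponential perturbations are familiar from Kalai and Vempala [KV05]. We credit other tools where they are used.

### 1.6 Paper organization

Sections 2 and 3 give preliminaries and basic properties of the gain dimension. Section 4 proves the upper bounds, and Section 5 extends them to all distributions. Section 6 proves the lower bound. Section 7 proves Theorem 1.3.

## 2 Preliminaries

Throughout, $T\ge2$, $\log$ has base $2$, and $x_+=\max\{x,0\}$. The notation $O(\cdot)$ hides absolute constants, and a tilde also hides powers of $\log T$. We write $\delta_y$ for a point mass. As usual, we assume that the suprema we consider are measurable.

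A function class *$\gamma$-shatters* $x_1,\dots,x_n$ if there are levels $t_i$ such that, for every $s\in\{0,1\}^n$, some $f$ in the class has $f(x_i)\ge t_i+\gamma$ when $s_i=1$ and $f(x_i)\le t_i-\gamma$ when $s_i=0$. The fat-shattering dimension at scale $\gamma$ is the supremum of such $n$. Clipping the functions to an interval does not increase it.

**Lemma 2.1 ([ABCH97]).** *Let $0<\gamma\le1$. Suppose a class of functions into $[-3,3]$ has fat-shattering dimension at most $d$ at scale $\gamma$, where $d\ge1$. On any $n$ points, it has a sup-norm $4\gamma$-cover of size $\exp(O(d\log^2(2n/\gamma)))$.*

Feige [Fei06] proved that a sum of independent nonnegative variables, each with mean at most $1$, is below its mean plus $1$ with probability at least $1/13$. Applying this to $(2-X_t)/4$ gives the following.

**Lemma 2.2.** *For independent $X_t\in[-2,2]$, we have $\Pr[\sum_tX_t>\mathbb E\sum_tX_t-4]\ge1/13$.*

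A *response family* $\mathbf r$ assigns a response function $r_u$ to each agent. For a finite measure $\nu$ on prediction-outcome pairs, let
$$\Psi_{\mathbf r}(\nu)=\sup_{u,\sigma}\int\sum_ar_u(a\mid p)\big(u(\sigma(a),y)-u(a,y)\big)\,d\nu(p,y).$$
The integrand lies in $[-2,2]$. Thus $\Psi_{\mathbf r}$ is nonnegative, convex, positively homogeneous, and $2$-Lipschitz in the $L_1$ norm on measures. Define
$$\beta(T)=\inf_{\mathbf r}\ \sup_{\text{calibrated }\mathcal D}\ \max_{n\le T}\ \frac nT\,\mathbb E\,\Psi_{\mathbf r}(S_n),$$
allowing $T=1$ here. Each $\Psi_{\mathbf r}$ is itself an actionable measure, so
$$\varepsilon_{\rm ext}(T)\le\varepsilon_{\rm swap}(T)\le\beta(T)\le2.$$
We prove all our upper bounds for $\beta(T)$.

## 3 Basic Properties of the Gain Dimension

Subtracting $U(o,y)$ from all of an agent's utilities changes neither her best responses nor her regret. In Sections 3 and 4, we make this subtraction for an arbitrary default $o$. Then every function
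$$p\mapsto\max_{a\in B'}\big(u(a,p)+g_a\big),\qquad\emptyset\ne B'\subseteq B,\quad g_a\in\mathbb R,$$
is a gain function. Each gain function, each $u(a,\cdot)$, and each difference $u(a,\cdot)-u(b,\cdot)$ takes values in an interval of length $2$.

**Lemma 3.1.** *Suppose that, under some real prices, actions $a_1,\dots,a_n$ and predictions $p_1,\dots,p_n$ satisfy $u(a_i,p_i)\ge u(a_j,p_i)+2\gamma$ for all $i\ne j$. Then $n\le d(\gamma)$.*

*Proof.* Take the levels $u(a_i,p_i)-\gamma$. The menu $\{a_i:s_i=1\}$ realizes each nonzero pattern $s$. A large common price realizes the zero pattern. ∎

**Lemma 3.2 (Small menus).** *Let $d=d(\kappa)<\infty$. Every agent has a menu $B'\subseteq B$ of size at most $(d+1)^3$ that contains, for every prediction, an action within $4\kappa$ of optimal.*

*Proof.* Call an action *good* at $p$ if it is less than $2\kappa$ below optimal there.

For every distribution over predictions, some action is good with probability at least $(d+1)^{-2}$. Otherwise, draw $p_1,\dots,p_{d+1}$ independently and let $a_i$ be optimal at $p_i$. By a union bound, with positive probability no $a_j$ is good at any $p_i$ with $i\ne j$. This contradicts Lemma 3.1.

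Only finitely many sets of good actions occur. The minimax theorem therefore gives a distribution $\mu$ on $B$ that puts mass at least $(d+1)^{-2}$ on the good actions at every $p$.

We finish with a sampling argument in the style of Clarkson [Cla95]. Let $m=d(d+1)^2$, and draw $m+1$ actions independently from $\mu$. Call a draw *exposed* if at some prediction it beats all other draws by at least $2\kappa$. At most $d$ draws are exposed, by Lemma 3.1. By symmetry, the last is exposed with probability at most $d/(m+1)$.

If the first $m$ draws fail as a menu, they are all more than $4\kappa$ below optimal at some $p$. The last draw is then good at $p$, and hence exposed, with conditional probability at least $(d+1)^{-2}$. So the failure probability is at most $d(d+1)^2/(m+1)<1$. ∎

## 4 Testability with Quantal Responses

All our upper bounds follow from the next theorem.

**Theorem 4.1.** *Let $1/T\le\tau\le1/2$, and let $\kappa>0$ satisfy $d(\kappa)\le T$. Then*
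$$\beta(T)=O\left(\kappa+\tau\log\frac{d(\kappa)}\tau+\frac{\log^5T}{\tau T}\sup_{\tau/2\le w\le1}w^2\,d(w\tau/16)\right).$$

Assume that the supremum is finite. In this section, $B$ denotes the agent's small menu from Lemma 3.2. Its size is at most $M=(d(\kappa)+1)^3$, so $\log M=O(\log T)$.

**Definition 4.1 (Quantal response).** Given $p$, the agent draws independent exponential bonuses $(g_a)_{a\in B}$ with mean $\tau$ and maximizes $u(a,p)+g_a$. Let $r(a\mid p)$ be the probability that she chooses $a$.

For any $g\ge0$, let $g^a$ be $g$ with coordinate $a$ set to zero, and define
$$V_g(p)=\max_{a\in B}\big(u(a,p)+g_a\big),\qquad V=V_0,\qquad\rho_g(a\mid p)=\min\left\{1,\frac{V_g(p)-V_{g^a}(p)}\tau\right\}.$$
We prove Theorem 4.1 using four lemmas.

**Lemma 4.2.** *We have $r(a\mid p)=\mathbb E_g\,\rho_g(a\mid p)/(1-e^{-1})$. If $\rho_g(a\mid p)>0$, then with bonuses $g$, action $a$ beats every other action at $p$ by at least $\tau\rho_g(a\mid p)$.*

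*Proof.* Fix the other bonuses and put $\theta=\big(\max_{b\ne a}(u(b,p)+g_b)-u(a,p)\big)_+$. Then $V_g(p)-V_{g^a}(p)=(g_a-\theta)_+$, which gives the second claim. Action $a$ wins with conditional probability $e^{-\theta/\tau}$. By memorylessness, $\rho_g(a\mid p)$ has conditional mean $e^{-\theta/\tau}(1-e^{-1})$. ∎

Now fix $n\le T$ predictions $p_1,\dots,p_n$, and draw $y_t\sim p_t$ independently. Let $L=\lceil\log(1/\tau)\rceil$. For each *scale* $w\in\{1,2^{-1},\dots,2^{-L}\}$, set
$$E_w=d(w\tau/16)\log^3T.$$
Name each agent's actions by distinct binary strings of length $\lceil\log M\rceil$, and put $\rho_g=0$ on unused names.

**Lemma 4.3.** *For each scale $w$, the arrays $(\rho_g(a\mid p_t))_{a,t}$, over all agents and all $g\ge0$, have a sup-norm $w$-cover of size $e^{O(E_w)}$. The cover has entries in $\{0,w,2w,\dots,1\}$ and depends only on the predictions.*

*Proof.* Let $V^{j,b}$ be $V_g$ with the bonuses removed from all actions whose $j$th bit is $b$. Every name other than $a$ differs from $a$ in some bit, so
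$$V_{g^a}=\max_jV^{j,a_j}.$$
For an unused name, this maximum equals $V_g$. Hence $O(\log T)$ gain functions determine the whole array.

Subtract a common constant so that $V_g$ lies in $[-2,2]$, and clip each $V^{j,b}$ below at $-3$. This does not change $\rho_g$. By Lemma 2.1, we can approximate all these functions within $w\tau/4$ using $e^{O(E_w)}$ choices in total. They determine the array within $w/2$. Clip the result to $[0,1]$ and round to the nearest multiple of $w$. ∎

The next lemma controls the utility of the action that the agent takes.

**Lemma 4.4.** *Let $f_{u,g}(p,y)=\sum_a\rho_g(a\mid p)\big(u(a,p)-u(a,y)\big)$. Then*
$$\mathbb E\sup_{u,g}\sum_tf_{u,g}(p_t,y_t)=O\Big(\sum_w\big(\tau n+w^2E_w/\tau\big)\Big).$$

*Proof.* Put $\lambda=\frac\tau2\max_a\rho_g(a\mid p)$. Moving from $p$ to $(1-\lambda)p+\lambda\delta_y$ changes each utility difference by at most $2\lambda$. By Lemma 4.2, the winning action remains optimal. Therefore
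$$f_{u,g}(p,y)=\frac2\tau\Big(V_g(p)-V_g\big((1-\lambda)p+\lambda\delta_y\big)\Big).$$

Fix the outcomes. Computing $\lambda$ from the approximation in Lemma 4.3 changes the right side by at most $2w$. After this change, $V_g$ is evaluated on a fixed set of at most $n(1+1/w)$ predictions. Approximating it there within $w\tau/4$, after subtracting a constant, adds error at most $w$.

Thus the vectors $(f_{u,g}(p_t,y_t))_t\in[-2,2]^n$ have a sup-norm $3w$-cover of size $e^{O(E_w)}$. For fixed $u,g$, their coordinates are independent with mean zero. Symmetrization and chaining bound the expected supremum by $O(\tau n+\sum_ww\sqrt{nE_w})$. Finally, $2w\sqrt{nE_w}\le\tau n+w^2E_w/\tau$. ∎

To control the swaps, define for $I\subseteq[n]$
$$X_u(I)=\max_{b\in B}\sum_{t\in I}\big(u(b,y_t)-V(p_t)\big).$$
This is subadditive over disjoint sets and is at most $2|I|$.

**Lemma 4.5.** *Let $E\ge1$ and $1/T\le\eta\le1$. Let $\mathcal P$ be a collection of at most $e^E$ families, fixed before the outcomes are drawn. Suppose each family consists of at most $E$ disjoint subsets of $[n]$. Then*
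$$\mathbb E\sup_u\max_{P\in\mathcal P}\sum_{I\in P}X_u(I)=O\left(\eta n+\frac{\big(E+d(\eta)\log^2T\big)\log T}\eta\right).$$

*Proof.* Let $H=\sqrt{2\ln(2MT)}$, and let $k_0$ be the largest power of two at most $H^2/\eta^2$. Fix $P$. Cut its sets into at most $n/k_0+E$ blocks of size at most $k_0$. Halve these repeatedly to obtain, for each $k=k_0,k_0/2,\dots,1$, disjoint *level-$k$ blocks* of size at most $k$. Discard empty blocks.

For a block $J$, let $\hat q_J$ be its empirical outcome distribution and $\bar p_J$ its average prediction. By convexity of $V$,
$$X_u(J)\le W_u(J):=|J|\big(V(\hat q_J)-V(\bar p_J)\big).$$
Call a level-$k$ block *bad* for $u$ if $W_u(J)>17H\sqrt k$. We bound the number of bad blocks by double sampling.

Fix $k$. Draw fresh outcomes $y'_t\sim p_t$, giving $\hat q'_J$ and $W'_u(J)$. We have
$$W'_u(J)\le\max_{b\in B}\sum_{t\in J}\big(u(b,y'_t)-u(b,p_t)\big).$$
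For a fixed agent, Hoeffding's inequality and a union bound over at most $MT$ action-block pairs show that, with probability at least $1/2$, all level-$k$ blocks have $W'_u(J)\le H\sqrt k$. Hence the probability that some agent has at least $h$ bad blocks is at most $2\Pr[\mathcal E]$, where $\mathcal E$ is the event that some agent has at least $h$ bad blocks and also satisfies all these inequalities.

Condition on the unordered pairs $\{\hat q_J,\hat q'_J\}$. Their orders are independent and uniform. On these distributions and the $\bar p_J$, the functions $V$ have, up to additive constants, a $4\eta$-cover of size $\exp(O(d(\eta)\log^2T))$. Using the cover changes $W$ and $W'$ by at most $8\eta k\le8H\sqrt k$.

On $\mathcal E$, some cover element therefore exceeds the threshold $9H\sqrt k$ on at least $h$ original blocks and on no fresh block. For a fixed cover element, this has probability at most $2^{-h}$.

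Take a union bound over cover elements, families and levels. For some $h=O(E+d(\eta)\log^2T)$, with probability at least $1-1/T$, every agent has fewer than $h$ bad blocks in each family at each level.

On this event, start at level $k_0$ and keep splitting bad blocks. No level-$1$ block is bad, and at most $2h$ blocks are reached at each level below $k_0$. By subadditivity,
$$\sum_{I\in P}X_u(I)\le17H\Big[\Big(\frac n{k_0}+E\Big)\sqrt{k_0}+2h\sum_{k<k_0}\sqrt k\Big]=O\Big(\eta n+\frac{(E+h)H^2}\eta\Big),$$
where the sum is over levels. The failure event contributes at most $2$ to the expectation. ∎

*Proof of Theorem 4.1.* Take $n\le T$ samples from a calibrated distribution and condition on the predictions.

The best swap for an action is a best response to the empirical outcome distribution given that action. So restricting swaps to the small menu costs at most $4\kappa$. The quantal response satisfies
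$$V(p)-\mathbb E_{a\sim r(p)}u(a,p)\le\mathbb E\max_ag_a\le\tau(1+\ln M).$$
By Lemma 4.2, $n$ times the agent's swap regret is therefore at most
$$n\big(4\kappa+\tau(1+\ln M)\big)+\frac1{1-e^{-1}}\sup_g\Big(\Gamma_{u,g}+\sum_tf_{u,g}(p_t,y_t)\Big),\tag{1}$$
where
$$\Gamma_{u,g}=\sum_a\max_{b\in B}\sum_t\rho_g(a\mid p_t)\big(u(b,y_t)-V(p_t)\big).$$

It remains to bound $\Gamma_{u,g}$. Write $\rho$ for the array $(\rho_g(a\mid p_t))$. For $w=2^{-l}$, let $\tilde\rho^{\,l}$ be its approximation from Lemma 4.3, and set $\rho^l=(\tilde\rho^{\,l}-3w)_+$. Entrywise,
$$(\rho-4w)_+\le\rho^l\le(\rho-2w)_+.$$
It follows that $\rho^0=0$, that $0\le\rho-\rho^L\le4\tau$, and that $\rho^l-\rho^{l-1}$ has entries in $\{0,w,\dots,6w\}$. For $1\le l\le L$ and $1\le i\le6$, define
$$I_a^{l,i}=\{t:\rho^l(a,t)-\rho^{l-1}(a,t)\ge iw\}.$$
For each $t$, at most one entry $\rho(a,t)$ is nonzero. Hence
$$\Gamma_{u,g}\le8\tau n+\sum_{l=1}^L2^{-l}\sum_{i=1}^6\sum_aX_u(I_a^{l,i}).\tag{2}$$

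If $t\in I_a^{l,i}$, then $\rho(a,t)>2w$, so $a$ wins at $p_t$ by more than $2w\tau$. For fixed $l,i$, the sets $I_a^{l,i}$ are thus disjoint, and at most $d(w\tau)$ are nonempty by Lemma 3.1. As the agent and $g$ vary, only $e^{O(E_w)}$ such families arise. The collection of these families does not depend on the outcomes.

Apply Lemma 4.5 with $E=O(E_w)$ and $\eta=\tau/(2w)\in[\tau,1]$. The expected supremum of the $l$th summand of (2) is
$$O\big(\tau n+w^2E_w\log T/\tau\big).$$
Sum over the $O(\log(1/\tau))$ scales. Substitute this bound and Lemma 4.4 into (1), and divide by $T$. ∎

*Proof of Theorem 1.2 and the upper bounds in Theorem 1.1.* Suppose $d$ is finite at every scale. Fix $\kappa$, choose $\tau$ with $\tau\log(d(\kappa)/\tau)\le\kappa$, and let $T\to\infty$. Then $\limsup\beta(T)=O(\kappa)$. Since $\kappa$ is arbitrary, $\beta(T)\to0$.

For the rates, suppose $\kappa\ge T^{-1/2}$ satisfies
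$$w^2d(w\kappa)\le2T\kappa^2\qquad\text{for all }w\in[8\kappa,1].\tag{3}$$
Then $\beta(T)=O(\kappa\log^5T)$. This is trivial for $\kappa>1/32$, and otherwise follows from Theorem 4.1 with $\tau=16\kappa$.

For Theorem 1.2, $\kappa=(d_0/T)^{1/(2+q)}$ satisfies (3) because $w^{2-q}\le1$. For Theorem 1.1, take $\kappa=\sqrt{\Lambda_T}+T^{-1/2}$. Every $\gamma\in(\Lambda_T,1]$ has $d(\gamma)\le1+T\Lambda_T^2/\gamma^2$. Since $w\kappa\ge8\kappa^2>\Lambda_T$, this gives (3). ∎

## 5 Testability on All Distributions

Theorem 1.4 follows from Section 4 and the next theorem.

**Theorem 5.1.** *If $\beta(T)\to0$, there is a measure $\mathsf{CAL}$ that is actionable for swap regret, vanishes on calibrated distributions, and satisfies, for every $\mathcal D$ and $T$,*
$$\mathbb E\,|\mathsf{CAL}(S_T)-\mathsf{CAL}(\mathcal D)|=O\Big(\beta(T)\ln\frac9{\beta(T)}+\sqrt{\frac{\log T}T}\Big).$$

By definition, $m\beta(m)$ is nondecreasing. Splitting a sample in two gives $\beta(2m)\le\beta(m)$. For $m=1,2,4,\dots$, put
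$$\beta_m=\beta(m)+1/m,\qquad\alpha_m=4\beta_m\ln(9/\beta_m).$$
Then $\alpha_m$ decreases to zero and $m\alpha_m$ is nondecreasing. Choose response families $\mathbf r_m$ such that $\Psi_m=\Psi_{\mathbf r_m}$ satisfies $n\,\mathbb E\Psi_m(S_n)\le m\beta_m$ for all calibrated $\mathcal D$ and all $n\le m$.

We resample using the transition rule of Feller's branching process [Fel51]. For a finite measure $\nu$ and $\theta>0$, let
$$Q_\theta\nu=\theta\sum_ie_i\delta_{z_i},$$
where the $z_i$ form a Poisson process of intensity $\nu/\theta$ and the $e_i$ are independent exponentials with mean $1$. Then $\mathbb EQ_\theta\nu=\nu$, and for $f\ge0$,
$$\mathbb E\exp\Big(-\int f\,dQ_\theta\nu\Big)=\exp\Big(-\int\frac f{1+\theta f}\,d\nu\Big).$$
This formula shows that $Q_\theta Q_{\theta'}\nu$ and $Q_{\theta+\theta'}\nu$ have the same law.

Define $\Phi_m^\theta(\nu)=\mathbb E\Psi_m(Q_\theta\nu)$. By Jensen's inequality, it is at least $\Psi_m(\nu)$ and nondecreasing in $\theta$. It is also $2$-Lipschitz in $\nu$, because $Q_\theta(\nu+\nu')$ is distributed as the independent sum $Q_\theta\nu+Q_\theta\nu'$.

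**Lemma 5.2.** *If $\mathcal D$ is calibrated, then $\Phi_m^{1/m}(\mathcal D)\le\alpha_m$. For every $\mathcal D$,*
$$\Phi_m^\theta(\mathcal D)\le\mathbb E\Phi_m^\theta(S_T)\le\Phi_m^{\theta+1/T}(\mathcal D)+2T^{-1/2}.\tag{4}$$

*Proof.* Write $Q_{1/m}\mathcal D=\frac1m\int_0^\infty\sum_{i:e_i>x}\delta_{z_i}\,dx$. The inner sum is an independent sample of expected size $me^{-x}$. Split it into groups of size at most $m$, with at most two groups in expectation. For calibrated $\mathcal D$, subadditivity gives
$$\Phi_m^{1/m}(\mathcal D)\le\int_0^\infty2\min\{e^{-x},\beta_m\}\,dx\le\alpha_m.$$

For the left inequality of (4), generate $Q_\theta\mathcal D$ and assign each of its points a uniform label in $[T]$. Within each label, move all the weight to one point, chosen with probability proportional to its weight. The resulting measure has the law of $Q_\theta S_T$, and its conditional mean is $Q_\theta\mathcal D$. Apply Jensen's inequality.

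For the right inequality, we first note that $x\mapsto\Phi_m^\theta(\nu+x\delta_z)$ is convex. Indeed, $Q_\theta(x\delta_z)=J_x\delta_z$, where $J_x$ is nondecreasing with stationary independent increments. For convex $f$, the quantity $\mathbb E[f(J_{x+h})-f(J_x)]$ is therefore nondecreasing in $x$.

Now let $N$ be Poisson with mean $T$, and let $z_1,z_2,\dots$ be independent draws from $\mathcal D$. Applying Jensen's inequality to one $e_i$ at a time gives
$$\Phi_m^{\theta+1/T}(\mathcal D)=\mathbb E\Phi_m^\theta\Big(\frac1T\sum_{i\le N}e_i\delta_{z_i}\Big)\ge\mathbb E\Phi_m^\theta\Big(\frac1T\sum_{i\le N}\delta_{z_i}\Big)\ge\mathbb E\Phi_m^\theta(S_T)-\frac{2\,\mathbb E|N-T|}T.$$
Finally, $\mathbb E|N-T|\le\sqrt T$. ∎

*Proof of Theorem 5.1.* Let $\varphi_m(x)=\min\{\alpha_m,(x-\alpha_m)_+\}$, and define
$$F_m(\mathcal D)=m\int_0^{1/m}\varphi_m\big(\Phi_m^\theta(\mathcal D)\big)\,d\theta,\qquad\mathsf{CAL}(\mathcal D)=4\sup_mF_m(\mathcal D).$$
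By Lemma 5.2 and monotonicity in $\theta$, this vanishes on calibrated distributions.

For actionability, we may assume $\alpha\le2$. Let $m$ be the least power of two with $2\alpha_m\le\alpha$. Then $m\ge2$ and $\alpha<2\alpha_{m/2}\le4\alpha_m$. If $\Psi_m(\mathcal D)\ge2\alpha_m$, then $F_m(\mathcal D)=\alpha_m$ and $\mathsf{CAL}(\mathcal D)>\alpha$. So $\mathsf{CAL}(\mathcal D)\le\alpha$ implies that every agent using $\mathbf r_m$ has swap regret at most $\alpha$.

For testability, let $m_0$ be the largest power of two at most $T$. If $m>m_0$, then $F_m$ takes values in $[0,\alpha_{m_0}]$. If $m\le m_0$, set
$$\zeta_m=m\int_0^{1/m}\big|\Phi_m^\theta(S_T)-\mathbb E\Phi_m^\theta(S_T)\big|\,d\theta.$$
Changing one sample point changes $\Phi_m^\theta(S_T)$ by at most $4/T$. The Efron–Stein inequality gives $\mathbb E\zeta_m^2\le8/T$.

The function $\varphi_m$ is nondecreasing and $1$-Lipschitz, with values in $[0,\alpha_m]$. Shifting the interval of integration by $1/T$ changes $F_m$ by at most $m\alpha_m/T\le\alpha_{m_0}$. Thus (4) gives
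$$|F_m(S_T)-F_m(\mathcal D)|\le\alpha_{m_0}+2T^{-1/2}+\zeta_m.$$
There are $O(\log T)$ values $m\le m_0$, so $\mathbb E\max_m\zeta_m=O(\sqrt{\log T/T})$. The theorem follows because $\beta_{m_0}\le2\beta(T)+2/T$. ∎

## 6 Lower Bound

Let $R\ge\gamma>0$. We say that $x_1,\dots,x_n$ are *shattered with margin $\gamma$ and depth $R$* if there is a prediction $z$ such that every $s\in\{0,1\}^n$ has a gain function $G_s$ with
$$G_s(z)\le-R,\qquad G_s(x_i)\ge\gamma\ \text{ if }s_i=1,\qquad G_s(x_i)\le-\gamma\ \text{ if }s_i=0.$$

**Theorem 6.1.** *Suppose $n\ge1$ predictions are shattered with margin $\gamma$ and depth $R$. For a sufficiently small absolute constant $c>0$, set*
$$\varepsilon_0=c\min\Big\{\gamma,\ R\sqrt{\frac n{T\log^3T}}\Big\}-\frac4T.$$
*For every response family, there is a calibrated $\mathcal D$ such that, with probability at least $1/416$, some agent has external regret at least $\varepsilon_0$ on $S_T$. Consequently, $\varepsilon_{\rm ext}(T)\ge\varepsilon_0/416$.*

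We need a variant of the counting argument of [ABCH97].

**Lemma 6.2.** *Let $F\subseteq\{0,1,\dots,k\}^n$ consist of $2^n$ vectors with distinct supports. There are a nonempty set $I$ of size $\Omega(n/\log^2(3nk))$ and nonzero labels $(\ell_i)_{i\in I}$ such that the restriction of $F$ to $I$ contains $\prod_{i\in I}\{0,\ell_i\}$.*

*Proof.* Call any pair $(I,\ell)$ with this containment a *cube*, allowing $I=\emptyset$. We claim that a subfamily $F'$ of size at least $(3nk)^j$ has at least $2^j$ cubes. The case $j=0$ is trivial.

For $j\ge1$, form at least $|F'|/3$ disjoint pairs of vectors. Each pair has a coordinate at which exactly one vector is zero. Some coordinate $i$ and nonzero label $\ell$ serve at least $(3nk)^{j-1}$ pairs. By induction, the two subfamilies with $i$th coordinate $0$ and $\ell$ each have at least $2^{j-1}$ cubes. None of these cubes uses $i$, and each cube common to both extends by $(i,\ell)$. This proves the claim.

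At most $(nk+1)^m$ pairs $(I,\ell)$ have $|I|\le m$. So some cube has size at least $\lfloor n/\log(3nk)\rfloor/\log(nk+1)$. A cube of size $1$ always exists. ∎

*Proof of Theorem 6.1.* We may assume $n\le T^4$, since a larger $n$ does not increase $\varepsilon_0$. For a small absolute constant $c_1>0$, put
$$m=\min\{T,\lceil c_1n/\log^3T\rceil\},\qquad\eta=\min\{\gamma,\ R\sqrt{m/T}/128\}.$$
We find regret at least $\eta/16-4/T$. If $\eta<64/T$, a deterministic outcome suffices. Assume $\eta\ge64/T$.

**Step 1: placing predictions near indifference.** Write $G_s=\max_af_a$, where $f_a=U(a,\cdot)-c(a)-U(o,\cdot)$. The task, prices and default may depend on $s$. Put an action $a\ne o$ in *class $j$* if $-f_a(z)\in[2^jR,2^{j+1}R)$.

If $s_i=0$, give coordinate $i$ the label $0$. If $s_i=1$, choose an action attaining $G_s(x_i)$. It is not $o$, since $f_o$ is constant. It satisfies $R\le-f_a(z)\le2$, so its class $j$ has $O(\log T)$ possible values.

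Along the segment $(1-\lambda)z+\lambda x_i$, the maximum of $f_a$ over class $j$ is $2$-Lipschitz in $\lambda$. It starts negative and ends at a value at least $\eta$. So it lies in $[\eta,2\eta]$ at some multiple $\lambda$ of $1/T$. Give coordinate $i$ the label $(j,\lambda)$.

Apply Lemma 6.2, and keep $m$ coordinates of the cube whose labels have the same class $j$. Put $R'=2^jR$. We obtain fixed predictions $q_1,\dots,q_m$ on the corresponding segments. For each $s\in\{0,1\}^m$, we also obtain a task, a default $o$, and a set of class-$j$ actions such that
$$-f_a(z)\in[R',2R'],\qquad\max_af_a(q_i)\in[\eta,2\eta]\ \text{ if }s_i=1,\qquad\max_af_a(q_i)\le-\eta\ \text{ if }s_i=0.$$
The last inequality holds because it holds at both ends of the segment. The set of actions may be empty when $s=0$.

**Step 2: the agents and the distribution.** Agent $u_s$ has the default $o$ at price zero. She also has these class-$j$ actions, priced so that
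$$u_s(a,\cdot)-u_s(o,\cdot)=f_a-f_a(z)/2.$$
Discard actions whose price exceeds the cheapest by more than $1$. They are never optimal, and $o$ is kept because it is optimal at $z$.

To draw from $\mathcal D$, choose $i\in[m]$ uniformly and predict $p_i=(z+q_i)/2$. Then flip a fair sign $\xi$. Draw $y$ from $q_i$ if $\xi=1$, and from $z$ otherwise. This distribution is calibrated.

The expected advantage of $a\ne o$ over $o$ at $p_i$ is $f_a(q_i)/2$. Given $\xi$, it is
$$\frac{1+\xi}2f_a(q_i)-\frac\xi2f_a(z).\tag{5}$$

**Step 3: the regret.** First suppose that some agent's response is more than $\eta/16$ below optimal, in expectation, at some prediction $p$. Use instead the calibrated distribution that always predicts $p$. Lemma 2.2 gives the required regret with probability at least $1/13$.

Otherwise, agent $u_s$ departs from $o$ at $p_i$ with probability at least $7/8$ if $s_i=1$, and at most $1/8$ if $s_i=0$. Let $b_i$ be the expectation of $-f_a(z)$ under her response at $p_i$, counting $a=o$ as zero. Then $b_i\ge7R'/8$ if $s_i=1$, and $b_i\le R'/4$ if $s_i=0$.

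Let $K_i$ be the sum of the signs of the sample points with index $i$. With $v=T/m\ge1$, we have $\mathbb EK_i^2=v$ and $\mathbb EK_i^4\le4v^2$. Hölder's inequality gives $\mathbb E|K_i|\ge\sqrt v/2$. Also, $\mathbb E(\sum_i|K_i|)^2\le mT$. By the Paley–Zygmund inequality and sign symmetry, with probability at least $1/32$,
$$\sum_i|K_i|\ge\sqrt{mT}/4\qquad\text{and}\qquad\sum_iK_i\le0.$$

Condition on indices and signs with these properties. Choose the agent with $s_i=1$ exactly when $K_i<0$. Then
$$\sum_iK_ib_i\le-\frac{7R'}8\sum_i(-K_i)_++\frac{R'}4\sum_i(K_i)_+\le-\frac{5R}{16}\sum_i|K_i|\le-10\eta T.$$
By (5), her total conditional expected advantage over $o$ is at most $2\eta T+\frac12\sum_iK_ib_i\le-3\eta T$. The outcomes are conditionally independent. By Lemma 2.2, her regret against $o$ is at least $3\eta-4/T$ with conditional probability at least $1/13$. This proves the first claim.

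Finally, suppose a measure actionable for external regret has testability error below $\varepsilon_0/416$. Choose $\alpha<\varepsilon_0$ greater than $416$ times that error. By Markov's inequality, on every calibrated distribution, the responses $r_{u,\alpha}$ all have regret at most $\alpha$ on $S_T$ with probability greater than $1-1/416$. This contradicts the first claim. ∎

*Proof of the lower bounds in Theorem 1.1.* Let $x_0,\dots,x_n$ be $\gamma$-shattered, where $n\ge1$ and $t_0$ is the smallest level. For $j\ge1$, let $n_j$ count the indices $i\ge1$ with $t_i-t_0\in[(j-1)\gamma,j\gamma)$. Since $\sum_j1/(2j^2)<1$, some $j$ has $n_j\ge n/(2j^2)$.

Use the patterns that are low at $x_0$, and subtract $t_0+(j-\frac12)\gamma$ from the gain functions. With $z=x_0$, these $n_j$ points are shattered with margin $\gamma/2$ and depth $j\gamma$. Theorem 6.1 gives
$$\varepsilon_{\rm ext}(T)\ge\Omega\left(\gamma\min\Big\{1,\sqrt{\frac{d(\gamma)-1}{T\log^3T}}\Big\}\right)-O(1/T).\tag{6}$$
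Taking the supremum over $\gamma$ proves the quantitative bound. If some $d(\gamma)$ is infinite, (6) shows that $\varepsilon_{\rm ext}(T)$ does not tend to zero. ∎

**Remark 1 (Arbitrary tests).** Finite gain dimension is also necessary for audits that do not evaluate a measure on the sample. Fix a response family. Suppose a test on $T$ samples accepts every calibrated distribution with probability at least $1-10^{-4}$. Suppose it rejects with probability at least $1/2$ whenever some agent's external regret exceeds $\alpha$.

We use a collision argument, as in [GHR24]. For $T'=10^4T^2$, a sample of size $T$ from $S_{T'}$ is within total variation distance $10^{-4}$ of a sample from $\mathcal D$. For calibrated $\mathcal D$, some regret on $S_{T'}$ therefore exceeds $\alpha$ with probability at most $4\cdot10^{-4}<1/416$. So $\alpha$ is at least the value $\varepsilon_0$ of Theorem 6.1 at sample size $T'$.

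## 7 Optimal Rates for Monotone and Linear Tasks

We bound the gain dimension by counting. Suppose that, on $n$ predictions, every gain function is at sup-distance less than $\gamma$ from one of $\mathcal N$ vectors, up to an additive constant. As the constant varies, one vector gives at most $n+1$ patterns relative to fixed levels. So if the predictions are $\gamma$-shattered, then
$$2^n\le(n+1)\mathcal N.\tag{7}$$

**Lemma 7.1.** *For monotone tasks and $\gamma\le1$, we have $d(\gamma)=O(\gamma^{-1}\log^3(2/\gamma))$.*

*Proof.* Number the actions in increasing order. Let $\phi_a$ be $U(a,\cdot)-U(1,\cdot)$ minus its infimum, and let $m_a=\sup\phi_a\le2$. Infima and suprema of nondecreasing functions add. Hence $\phi_{a+1}-\phi_a$ is nondecreasing with values in $[0,m_{a+1}-m_a]$.

Define $\phi^v$ for $v\in[0,2]$ by setting $\phi^{m_a}=\phi_a$, interpolating linearly, and keeping $\phi^v$ constant beyond the largest $m_a$. For $v<v'$, the function $\phi^{v'}-\phi^v$ is nondecreasing with values in $[0,v'-v]$. Up to a constant, every gain function has the form
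$$\max_a\big(\phi^{m_a}(p)-c'_a\big)-\phi^{m_o}(p),\qquad c'_a\in[0,2],$$
after dropping actions that never attain the maximum.

We use a dyadic decomposition, as in discrepancy bounds for rectangles. Let $h=2^{-k}$ be the largest power of two below $\gamma/9$, and let $h'=h/(k+2)$. Consider the dyadic intervals in $[0,2]$ of length at least $h$. For each such $[v,v']$, round $\phi^{v'}-\phi^v$ down to a multiple of $h'$. The result is $h'$ times a sum of $(v'-v)/h'$ indicators of upward-closed subsets of $\mathbb R$. There are $2(k+2)^2/h$ indicators in total.

Fix $n$ predictions. Upward-closed sets form a chain. Their vectors of probabilities under these predictions, rounded down to multiples of $h$, therefore take at most $n/h+1$ values. Record this vector for each indicator.

If $v$ is a multiple of $h$, then $[0,v]$ is partitioned into at most $k+2$ dyadic intervals. So the records determine $\phi^v$ at all $n$ predictions within $h+2h$. Rounding $m_a$ down to a multiple of $h$ adds error at most $h$.

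Also record the rounded $m_o$. For each rounded value of $m_a$, record the lowest price within $h$, or that no action has this value. These data determine the gain function within $9h<\gamma$, up to a constant. Thus
$$\log\mathcal N=O\big(h^{-1}(k+2)^2\log(2n/h)\big),$$
and (7) proves the lemma. ∎

*Proof of Theorem 1.3.* **Monotone tasks.** Lemma 7.1 and Theorem 1.2 give the upper bound $O(T^{-1/3}\log^6T)$.

For the lower bound, fix $n$ and $s\in\{0,1\}^n$. For $i\in[n]$, set
$$f_s(-i)=-\frac i{2n},\qquad f_s(i)=\frac i{2n}+\frac{2s_i-1}{4n}.$$
This extends to a nondecreasing function from $\mathbb R$ to $[-1,1]$. The two-action task with utilities $1/2$ and $(1+f_s)/2$ is monotone and has $f_s/2$ as a gain function.

These gain functions shatter the predictions $(\delta_i+\delta_{-i})/2$ with margin $1/(16n)$ and depth $1/4$, using $z=\delta_{-n}$. Theorem 6.1 with $n=\lceil T^{1/3}\log T\rceil$ gives $\varepsilon_{\rm ext}(T)=\Omega(T^{-1/3}/\log T)$ for large $T$.

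**Linear tasks.** Each $U(a,p)-U(o,p)$ is a functional of norm at most $1$ applied to the mean of $p$. If such functionals $\gamma$-shatter $n$ points $x_i$ of the unit ball, then averaging over random signs gives
$$n\gamma\le\mathbb E\Big\|\sum_i\pm x_i\Big\|\le\sqrt n.$$
Cover each of the $N$ functionals within $\gamma/4$ using Lemma 2.1, and round the prices within $\gamma/4$. Then (7) gives $d(\gamma)=O(N\gamma^{-2}\log^2(N/\gamma))$. Theorem 1.2 gives the upper bound. This also shows that $\Lambda_T=\tilde O(\sqrt{N/T})$.

For the lower bound, let $k=\lceil\sqrt{T/N}\rceil$. Take orthonormal vectors $e_{a,i}$ for $1\le a<N$ and $0\le i\le k$. Set $v_o=0$ and
$$v_a=\frac1{\sqrt2}\Big(e_{a,0}+\frac1{\sqrt k}\sum_{i=1}^k(2s_{a,i}-1)e_{a,i}\Big).$$
Consider the gain function $p\mapsto\frac12\max_{a\ne o}\mathbb E_{y\sim p}\langle v_a,y\rangle-\frac14$. At the point mass on $(e_{a,0}+e_{a,i})/\sqrt2$, for $i\ge1$, it equals $(2s_{a,i}-1)/(4\sqrt k)$. At $\delta_0$, it equals $-1/4$.

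So $(N-1)k$ predictions are shattered with margin $1/(4\sqrt k)$ and depth $1/4$. Theorem 6.1 gives $\varepsilon_{\rm ext}(T)=\tilde\Omega((N/T)^{1/4})$. ∎

**Remark 2 (Lipschitz utilities are not enough).** Take $2^{\Omega(m)}$ balanced vectors $s\in\{\pm1\}^m$ with pairwise Hamming distance at least $m/4$. Use them as actions, with $U(s,j/m)=\frac12+\frac{s_j}{2m}$. These utilities extend to $1$-Lipschitz functions on $[0,1]$. Under the uniform distribution on $\{j/m:s_j=1\}$, action $s$ beats every other action by at least $1/(4m)$. Lemma 3.1 and (6), with $m=\Theta(\log T)$, give $\varepsilon_{\rm ext}(T)=\Omega(1/\log T)$ for Lipschitz tasks.
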